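\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Stochastic subgradient method attains the optimal leading constant for the proximal gap of weakly convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider minimizing a $\rho$-weakly convex, $L$-Lipschitz function over a closed convex set, starting at most $\Delta$ above the infimum. Fix these three parameters and leave the dimension unrestricted. We prove that after $T$ oracle calls, the minimax value of the proximal gap, the difference between the objective and its Moreau envelope with parameter $1/\rho$, is $(1+o(1))L\sqrt{2\Delta/(\rho T)}$. The projected stochastic subgradient method attains this value. No randomized algorithm beats it, even with exact function values and entire subdifferentials. We also show that as $\varepsilon\to0$, the complexity of reducing the gradient of the Moreau envelope to $\varepsilon$ lies between $9/2-o(1)$ and $27/4+o(1)$ times $\rho L^2\Delta/\varepsilon^4$. The previous constants were $2^{-29}$ and $16$.
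\end{abstract}

\section{Introduction}
This paper concerns the oracle complexity of the problem
\begin{equation}\label{eqn:problem}
\min_{x\in\cX}~g(x),
\end{equation}
where $\cX\subset\R^d$ is closed and convex and $g\colon\R^d\to\R$ is $\rho$-weakly convex for some $\rho>0$; that is, $g+\frac{\rho}{2}\|\cdot\|^2$ is convex. We write $\varphi$ for the function equal to $g$ on $\cX$ and to $+\infty$ elsewhere. Two more numbers describe an instance: a bound $L$ on the size of the subgradients, and a bound $\Delta\geq\varphi(x_0)-\inf\varphi$ at the initial point $x_0\in\cX$.

The standard algorithm for \eqref{eqn:problem} is the projected subgradient method,
$$x_{t+1}=\proj_{\cX}(x_t-\alpha G_t),$$
in which $G_t$ is a subgradient of $g$ at $x_t$ or an unbiased estimate of one. Its progress is measured through the Moreau envelope
$$\varphi_\lambda(x):=\inf_y\left\{\varphi(y)+\tfrac{1}{2\lambda}\|y-x\|^2\right\}.$$
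For $\lambda<1/\rho$ the infimum is attained at a unique point $\hat x=\prox_{\lambda\varphi}(x)$, and
\begin{equation}\label{eqn:grad}
\nabla\varphi_\lambda(x)=\lambda^{-1}(x-\hat x)\in\partial\varphi(\hat x).
\end{equation}
Davis and Drusvyatskiy \cite{DD} proved that a randomly chosen iterate satisfies $\EE\|\nabla\varphi_{1/(2\rho)}(x)\|^2\leq\varepsilon^2$ after $16\rho L^2\Delta/\varepsilon^4$ steps. The order of this bound cannot be improved, either for stochastic oracles \cite{arjevani} or for exact ones. In the exact case, Li and Pan \cite{LiPan} recently showed that $2^{-29}\rho L^2\Delta/\varepsilon^4$ calls are necessary; see also Liu and Wu \cite{LiuWu}.

These results leave a factor of $2^{33}$ between what the method achieves and what is known to be impossible. In convex optimization there is no such uncertainty. There the subgradient method is minimax optimal with its constant \cite{NY,DT}, and the exact complexity of the smooth problem is known as well \cite{drori}. We ask whether the subgradient method keeps this distinction without convexity.

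The right measure for this question is suggested by \cite{DD} itself. Theorem~2.1 of that paper bounds $\nabla\varphi_\lambda$ for every $\lambda<1/\rho$, with a factor $(1-\lambda\rho)^{-1}$ that blows up at the endpoint. The inequality behind the theorem does not blow up. At $\lambda=1/\rho$ it controls the {\em proximal gap}
$$\gap(x):=\varphi(x)-\varphi_{1/\rho}(x)=\sup_y\left\{\varphi(x)-\varphi(y)-\tfrac{\rho}{2}\|y-x\|^2\right\}.$$
Thus $\gap(x)\leq\eta$ says that the zero vector satisfies the weakly convex subgradient inequality at $x$ with error $\eta$. Such inexact subgradients are used in \cite{LZ}, and the same quantity is the gap of \cite{YS} for the difference of convex functions $(\varphi+\frac\rho2\|\cdot\|^2)-\frac\rho2\|\cdot\|^2$. Formally setting $\rho=0$ gives the usual objective gap. Moreover, the proximal gap bounds all the envelope gradients at once. Taking $y=\hat x$ and using strong convexity of the proximal subproblem gives
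$$\lambda(1-\lambda\rho)\|\nabla\varphi_\lambda(x)\|^2\leq\gap(x)\qquad\text{for all }\lambda\in(0,1/\rho).$$

Our main result is a lower bound with the sharp leading constant. Fix any $\rho,L,\Delta>0$ and allow the dimension to be arbitrary. We show that as $\eta\to0$, the number of oracle calls needed to guarantee $\EE\,\gap(x)\leq\eta$ is
$$(2+o(1))\cdot\frac{L^2\Delta}{\rho\,\eta^2}.$$
The upper bound is achieved by the stochastic subgradient method with a constant stepsize. The lower bound holds for $\cX=\R^d$ and for every randomized algorithm that receives $g(x)$ and the whole set $\partial g(x)$ at each query. Consequently momentum, bundles, line searches and the absence of noise can affect only lower order terms. We know of no earlier result that identifies the minimax constant for this class.

The same hard functions nearly settle the constant for the measure used in \cite{DD}. For each fixed $\lambda\in(0,1/\rho)$, we show that as $\varepsilon\to0$, the number of calls needed to guarantee $\EE\|\nabla\varphi_\lambda(x)\|^2\leq\varepsilon^2$ lies between
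$$\left(\frac92-o(1)\right)\frac{\rho L^2\Delta}{\varepsilon^4}\qquad\text{and}\qquad\left(\frac{27}{4}+o(1)\right)\frac{\rho L^2\Delta}{\varepsilon^4}.$$
The upper bound comes from appending a short post-processing phase to the subgradient method. So the constant $16$ can be lowered to $27/4$, but not below $9/2$. For a given budget, the two bounds on the gradient norm differ by the factor $(3/2)^{1/4}<1.11$. We do not close this remaining gap.

Constants for the subgradient method on this class have been studied by performance estimation \cite{BnB,RH}. That approach analyzes or optimizes fixed-step methods, and does not give lower bounds for all algorithms. The lower bounds of \cite{LiPan,LiuWu} do apply to all algorithms. They are also nonasymptotic and allow $\Delta$ to grow rapidly with $1/\varepsilon$, whereas ours are asymptotic for fixed $\rho,L,\Delta$.

Several parts of our construction are borrowed. Ordered maxima of coordinates go back to \cite{NY}. The radial term that neutralizes distant queries comes from \cite{DG,LiPan}, and the comparison with an auxiliary run from \cite{WS,CDHS}. We join copies of a basic function much as Liu and Wu \cite{LiuWu} do, using shifted branches, Huber terms and a penalty on negative coordinates. What is new is the basic function \eqref{eqn:block} and the two estimates for it, Lemmas~\ref{lem:blockgap} and~\ref{lem:blockslope}, which allow the other steps to be carried out with no loss in the constant.

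Section~\ref{sec:upper} contains the two upper bounds. Section~\ref{sec:block} introduces the basic function, Section~\ref{sec:join} joins copies of it, and Section~\ref{sec:hide} completes the proof of the lower bound.

\section{Convergence guarantees}\label{sec:upper}
We use the stochastic oracle model of \cite{DD}.
\begin{enumerate}
\item[(A1)] Independent samples $\xi_0,\xi_1,\ldots$ from a distribution $P$ are available.
\item[(A2)] The oracle is a measurable map $G$ with $\EE_\xi[G(x,\xi)]\in\partial g(x)$ for all $x\in\cX$.
\item[(A3)] The bound $\EE_\xi\|G(x,\xi)\|^2\leq L^2$ holds for all $x\in\cX$.
\end{enumerate}
If $g$ is $L$-Lipschitz, then the subgradient of least norm is an oracle of this kind.

The subdifferential of $g$ is that of the convex function $g+\frac\rho2\|\cdot\|^2$, shifted by $-\rho x$. Hence the convex rules for sums and finite maxima apply, and
\begin{equation}\label{eqn:subgrad}
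g(y)\geq g(x)+\langle v,y-x\rangle-\tfrac\rho2\|y-x\|^2\qquad\text{for all }x,y\text{ and }v\in\partial g(x).
\end{equation}
For $\lambda<1/\rho$, the equality $y=\prox_{\lambda\varphi}(x)$ is equivalent to $(x-y)/\lambda\in\partial\varphi(y)$. The proximal map is $(1-\lambda\rho)^{-1}$-Lipschitz, so $\nabla\varphi_\lambda$ is Lipschitz with constant $2/(\lambda(1-\lambda\rho))$.

\smallskip
\begin{algorithm}[H]
\KwData{$x_0\in\cX$, stepsize $\alpha>0$, number of calls $T$}
For $t=0,\ldots,T-1$, set $x_{t+1}=\proj_{\cX}(x_t-\alpha G(x_t,\xi_t))$.\\
{\bf Return} $x_{t^*}$, with $t^*$ uniform on $\{0,\ldots,T\}$.
\caption{Projected stochastic subgradient method}\label{alg:sgm}
\end{algorithm}

\subsection{The proximal gap}
For $x\in\cX$, $\lambda<1/\rho$ and $\hat x=\prox_{\lambda\varphi}(x)$, put
\begin{equation}\label{eqn:Q}
Q_\lambda(x):=g(x)-g(\hat x)-\tfrac\rho2\|x-\hat x\|^2=\varphi(x)-\varphi_\lambda(x)+\tfrac{\lambda(1-\lambda\rho)}{2}\|\nabla\varphi_\lambda(x)\|^2.
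\end{equation}
The following estimate is contained in the proof of \cite[Theorem 2.1]{DD}. We recall the short argument.

\begin{lem}\label{lem:DD}
For every $\lambda<1/\rho$, the output of Algorithm~\ref{alg:sgm} satisfies
$$\EE\,Q_\lambda(x_{t^*})\leq\frac{\lambda\Delta}{\alpha(T+1)}+\frac{\alpha L^2}{2}.$$
\end{lem}
\begin{proof}
Define $x_{T+1}$ by one more step, and let $\EE_t$ denote expectation given $x_t$. Nonexpansiveness of the projection, (A2), (A3) and \eqref{eqn:subgrad} give
$$\EE_t\,\varphi_\lambda(x_{t+1})\leq g(\hat x_t)+\tfrac1{2\lambda}\EE_t\|x_t-\alpha G(x_t,\xi_t)-\hat x_t\|^2\leq\varphi_\lambda(x_t)-\tfrac\alpha\lambda Q_\lambda(x_t)+\tfrac{\alpha^2L^2}{2\lambda}.$$
Sum over $t=0,\ldots,T$ and use $\inf\varphi\leq\varphi_\lambda\leq\varphi$.
\end{proof}

\begin{thm}[Proximal gap]\label{thm:gap}
With $\alpha=\sqrt{2\Delta/(\rho L^2(T+1))}$, Algorithm~\ref{alg:sgm} satisfies
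$$\EE\,\gap(x_{t^*})\leq L\sqrt{\frac{2\Delta}{\rho(T+1)}}.$$
\end{thm}
\begin{proof}
We have $Q_\lambda\geq\varphi-\varphi_\lambda$, and the right side increases to $\gap$ as $\lambda\uparrow1/\rho$. Apply monotone convergence in Lemma~\ref{lem:DD}.
\end{proof}

\subsection{The gradient of the Moreau envelope}
The bound of \cite{DD} extracts a single envelope gradient from $Q_\lambda$. In fact $Q_\lambda$ is a weighted sum of the squared gradients of all the envelopes with smaller parameter. Algorithm~\ref{alg:post} samples one of these gradients and transfers it to the desired envelope.

\smallskip
\begin{algorithm}[H]
\KwData{$x_0\in\cX$, parameter $\lambda\in(0,1/\rho)$, numbers of calls $T_1,T_2$}
Get $x$ from Algorithm~\ref{alg:sgm} with $T_1$ calls and $\alpha=\sqrt{4\Delta/(3\rho L^2(T_1+1))}$.\\
With probability $\frac14$ set $\mu=\frac{2}{3\rho}$; otherwise draw $\mu$ uniformly from $(0,\frac2{3\rho})$.\\
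Set $y_0=x$. For $k=0,\ldots,T_2-1$, using fresh samples $\xi_k'$, set
$$y_{k+1}=\proj_{\cX}\left(y_k-\tfrac{6}{k+36}\left(\mu G(y_k,\xi'_k)+y_k-x\right)\right).$$
{\bf Return} $x^+=y_{T_2}+\frac\lambda\mu(x-y_{T_2})$.
\caption{Subgradient method with post-processing}\label{alg:post}
\end{algorithm}
\smallskip

The returned point may lie outside $\cX$. This does no harm, since $\varphi_\lambda$ is defined on all of $\R^d$.

\begin{thm}[Gradient of the envelope]\label{thm:post}
The output of Algorithm~\ref{alg:post} satisfies
$$\left(\EE\|\nabla\varphi_\lambda(x^+)\|^2\right)^{1/2}\leq\left(\frac{27}{4}\cdot\frac{\rho L^2\Delta}{T_1+1}\right)^{1/4}+\frac{68L}{\lambda\rho(1-\lambda\rho)\sqrt{T_2}}.$$
\end{thm}
\begin{proof}
Set $\bar\lambda=2/(3\rho)$. For $x\in\cX$ we have the Hopf--Lax identity \cite[Theorem 3.1.4]{AGS}
$$\varphi(x)-\varphi_{\bar\lambda}(x)=\frac12\int_0^{\bar\lambda}\|\nabla\varphi_\mu(x)\|^2\,d\mu.$$
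Together with \eqref{eqn:Q} it gives $Q_{\bar\lambda}(x)=\frac4{9\rho}\EE_\mu\|\nabla\varphi_\mu(x)\|^2$. By Lemma~\ref{lem:DD}, the vector $v:=\nabla\varphi_\mu(x)$ therefore satisfies
$$\EE\|v\|^2\leq\frac{9\rho}{4}\cdot L\sqrt{\frac{4\Delta}{3\rho(T_1+1)}}=\left(\frac{27}4\cdot\frac{\rho L^2\Delta}{T_1+1}\right)^{1/2}.$$
Let $y^*=\prox_{\mu\varphi}(x)$ and $x^\circ=y^*+\lambda v$. Since $v\in\partial\varphi(y^*)$, we have $\prox_{\lambda\varphi}(x^\circ)=y^*$, and so $\nabla\varphi_\lambda(x^\circ)=v$.

It remains to compare $x^+$ with $x^\circ$. Condition on $x$ and $\mu$, and write $h_k=\mu G(y_k,\xi_k')+y_k-x$. The function $\mu g+\frac12\|\cdot-x\|^2$ is $\frac13$-strongly convex and is minimized over $\cX$ at $y^*$. Hence
$$\langle\EE[h_k\mid y_k],y_k-y^*\rangle\geq\tfrac13\|y_k-y^*\|^2.$$
The case $k=0$ gives $\|x-y^*\|\leq3\mu L$, and consequently $\EE[\|h_k\|^2\mid y_k]\leq32\mu^2L^2+2\|y_k-y^*\|^2$. With $e_k=\EE\|y_k-y^*\|^2$ and $n=k+36$, we obtain
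$$e_{k+1}\leq\left(1-\frac4n+\frac{72}{n^2}\right)e_k+\frac{1152\mu^2L^2}{n^2}\leq\left(1-\frac2n\right)e_k+\frac{1152\mu^2L^2}{n^2}.$$
Induction yields $e_k\leq1152\mu^2L^2/(k+36)$. Finally,
$$\|x^+-x^\circ\|=|1-\lambda/\mu|\,\|y_{T_2}-y^*\|\leq\|y_{T_2}-y^*\|/(\rho\mu),$$
so $\EE\|x^+-x^\circ\|^2\leq(34L/\rho)^2/T_2$. The Lipschitz bound on $\nabla\varphi_\lambda$ completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}
From now on $\cX=\R^d$ and $x_0=0$. The {\em exact oracle} answers a query $x$ with the pair $(g(x),\partial g(x))$. An algorithm computes each query, and its output, as a measurable function of a random seed and the previous answers.

We work with weak convexity and Lipschitz constants close to one, and rescale at the end. Fix $\kappa\in(0,\frac1{10}]$ with $1/\kappa$ an integer, and fix an integer $K\geq1$. Let $N$ be a large multiple of $1/\kappa$, and set
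$$a:=\kappa/\sqrt N,\qquad\bar\rho:=1+\kappa^2,\qquad\Lambda:=1+3\kappa.$$
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$, with constants depending only on $\kappa$ and $K$. Inequalities between vectors are coordinatewise, and $z_\pm=\max\{\pm z,0\}$. We call a function {\em nonincreasing} if it is so in each coordinate. All subgradients of such a function are nonpositive.

\subsection{The basic function}\label{sec:block}
Define two functions of one variable,
$$A(s):=\begin{cases}\frac12a^2-as&s\leq0,\\ \frac12(a-s)^2&0\leq s\leq a,\\0&s\geq a,\end{cases}
\qquad
B(s):=\begin{cases}\frac12a^2&s\leq0,\\ \frac12(a^2-s^2)&0\leq s\leq a,\\0&s\geq a.\end{cases}$$
Both are nonnegative, nonincreasing and $a$-Lipschitz. The first is convex and the second is $1$-weakly convex. Their difference $D:=B-A$ equals $s(a-s)_+$ for $s\geq0$ and $as$ for $s\leq0$. For $z\in\R^N$, set
\begin{equation}\label{eqn:block}
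f(z):=\max_{1\leq t\leq N}q_t(z),\qquad q_t(z):=(a-z_t)_++\sum_{s<t}A(z_s)+\sum_{s\geq t}B(z_s).
\end{equation}
The function $f$ is nonincreasing, $1$-weakly convex and $(1+\kappa)$-Lipschitz, and it is unchanged if $z$ is replaced by $\min\{z,a\one\}$. Moreover,
\begin{equation}\label{eqn:range}
\sum_{s=1}^NA(z_s)\leq f(z)\leq f(0)=a+\tfrac12\kappa^2\qquad\text{for all }z\geq0.
\end{equation}

To see why $f$ is a natural candidate, consider the points $(a,\ldots,a,0,\ldots,0)$, which the subgradient method with stepsize $a$ can visit in turn. Each step uncovers one coordinate and, until the last one, lowers $f$ by $a^2/2$. This is precisely the decrease promised by the proof of Lemma~\ref{lem:DD} when the gap equals $a$. We must show that the gap is essentially at least $a$ at every other point an algorithm could reach.

For $z\geq0$ and $t=1,\ldots,N+1$, define
$$\zeta_t:=a-f(z)+\sum_{s<t}A(z_s)+\sum_{s\geq t}B(z_s).$$
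For $t\leq N$ we then have
\begin{equation}\label{eqn:zeta}
\min\{z_t,a\}-\zeta_t=f(z)-q_t(z)\geq0\qquad\text{and}\qquad\zeta_{t+1}=\zeta_t-D(z_t).
\end{equation}
Thus $\zeta_t$ is a nonincreasing sequence lying below $\min\{z_t,a\}$, with equality exactly at the active pieces.

\begin{lem}[Gap of $f$]\label{lem:blockgap}
Suppose $z\geq0$ and $\min_tz_t\leq\kappa a$. Then there is $u\geq0$ with $\|u\|^2\leq3a/\kappa$ and
$$f(z+u)+\tfrac12\|u\|^2\leq f(z)-(1-2\kappa)a.$$
\end{lem}
\begin{proof}
We may assume $z\leq a\one$. If $u\geq0$ and $y:=z+u\leq a\one$, then
$$A(y_s)+\tfrac12u_s^2=A(z_s)-u_s(a-y_s)\qquad\text{and}\qquad B(y_s)+\tfrac12u_s^2=B(z_s)-u_sz_s.$$
Hence \eqref{eqn:zeta} gives
\begin{equation}\label{eqn:gain}
f(z)-q_t(y)-\tfrac12\|u\|^2=(y_t-\zeta_t)+\sum_{s<t}u_s(a-y_s)+\sum_{s\geq t}u_sz_s,
\end{equation}
and every term on the right is nonnegative.

Let $j$ be the first index with $\zeta_j\leq\kappa a$. By hypothesis, $j\leq N$. Define
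$$u_t:=\begin{cases}a-z_t&t<j,\\((1-\kappa)a-z_t)_+&j\leq t\leq n,\\0&t>n,\end{cases}$$
where $n$ is the first index at which $u_j+\cdots+u_n\geq1/\kappa$, and $n=N$ if there is none.

For $t<j$ we have $z_t\geq\zeta_t>\kappa a$, so $u_t\leq D(z_t)/(\kappa a)$. If $j>1$, then $\zeta_j\geq\kappa a-a^2/4\geq0$, and therefore $\sum_{t<j}D(z_t)=\zeta_1-\zeta_j\leq a$. It follows that $\sum_tu_t\leq2/\kappa+a\leq3/\kappa$. Since $u_t\leq a$, the bound on $\|u\|^2$ holds.

Now consider the right side of \eqref{eqn:gain}. For $t<j$ it is at least
$$a-\zeta_t+\sum_{t\leq s<j}D(z_s)=a-\zeta_j\geq(1-\kappa)a.$$
For $j\leq t\leq n$ it is at least $y_t-\zeta_t\geq(1-2\kappa)a$. For $t>n$ it is at least $\sum_{j\leq s\leq n}u_s(a-y_s)=\kappa a\sum_{j\leq s\leq n}u_s\geq a$.
\end{proof}

To bound subgradients, we must rule out every convex combination of the active pieces. We do so with a potential function that tracks both $\zeta_t$ and the weight carried by the remaining pieces.

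\begin{lem}[Slope of $f$]\label{lem:blockslope}
Suppose $z\geq0$ and $\min_tz_t\leq\kappa a$. Then every $v\in\partial f(z)$ satisfies
$$\|v\|^2\geq\frac32\cdot\frac{(1-\kappa^2)\,a}{1+2a}.$$
\end{lem}
\begin{proof}
For $(P,c)\in[0,1]^2$, define
$$V(P,c):=\frac32\cdot\frac{(c+2P(1-c))^2}{3-2c}.$$
This function is convex in $c$, being the square of an affine function divided by a positive affine one. It is quadratic in $P$, with $\partial_P^2V=12(1-c)^2/(3-2c)\leq4$. On the boundary,
\begin{equation}\label{eqn:bdry}
V(1,c)\geq\tfrac32,\qquad V(0,c)\leq\tfrac32c^2,\qquad V(P,1)=\tfrac32.
\end{equation}
Put
$$k:=\frac{c+2P(1-c)}{3-2c},\qquad Y:=3k(1-c),\qquad W:=P(1-c)+(1-P)c.$$
Differentiation gives $\partial_PV=2Y$ and $\partial_cV=3k(1-2P+k)$. Since $c(1-2P+k)+Y=2W$, we obtain
\begin{equation}\label{eqn:HJ}
c(1-c)\,\partial_cV=2YW-Y^2.
\end{equation}

Write $v$ as a convex combination of subgradients of the pieces $q_t$, with weights $p_t$ that vanish on inactive pieces. Set $P_t:=\sum_{s\geq t}p_s$ and $c_t:=(\zeta_t)_+/a\in[0,1]$. We claim that for $t=1,\ldots,N$,
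\begin{equation}\label{eqn:step}
V(P_t,c_t)-V(P_{t+1},c_{t+1})\leq\left(\tfrac1a+2\right)v_t^2.
\end{equation}
We have $P_1=1$, $P_{N+1}=0$, and $c_{N+1}\leq\kappa$ by \eqref{eqn:zeta}. Summing \eqref{eqn:step} and using \eqref{eqn:bdry} will therefore prove the lemma.

Suppose first that $z_t\geq a$. Then $c_{t+1}=c_t$, and either $p_t=0$ or $c_t=1$. In both cases the left side of \eqref{eqn:step} is zero.

Suppose now that $z_t<a$. Set $c=z_t/a$ and $P=P_{t+1}$, and evaluate $Y$ and $W$ at $(P,c)$. The pieces with index greater than $t$ contain $A(z_t)$, and the others contain $B(z_t)$. Hence
$$-v_t=p_t+aW.$$
By \eqref{eqn:zeta}, we have $c_t\leq c$ and $0\leq c_t-c_{t+1}\leq ac(1-c)$. Convexity of $V(P,\cdot)$ gives
\begin{equation}\label{eqn:move}
V(P,c_t)-V(P,c_{t+1})\leq(c_t-c_{t+1})\,\partial_cV(P,c).
\end{equation}
If $p_t=0$, then \eqref{eqn:HJ} and \eqref{eqn:move} bound the left side of \eqref{eqn:step} by $a(2YW-Y^2)_+\leq aW^2=v_t^2/a$. If $p_t>0$, then $c_t=c$ and $c_t-c_{t+1}=ac(1-c)$. In this case $V(P_t,c)-V(P,c)\leq2Yp_t+2p_t^2$, so the left side of \eqref{eqn:step} is at most
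$$2Yp_t+2p_t^2+a(2YW-Y^2)=2Y|v_t|-aY^2+2p_t^2\leq\frac{v_t^2}{a}+2v_t^2.\qedhere$$
\end{proof}

\subsection{Joining copies of the basic function}\label{sec:join}
One copy of $f$ descends only by about $\kappa^2/2$, and making it taller would increase its Lipschitz constant. We therefore stack $K$ copies.

Call the last $\kappa N$ coordinates of a vector $z\in\R^N$ its {\em tail}, and let $w(z)$ be the norm of the positive part of the tail. Define
$$H(s):=\begin{cases}\frac12\kappa^2s^2&0\leq s\leq1,\\\kappa^2(s-\frac12)&s\geq1.\end{cases}$$
The gradient of $H\circ w$ is $\kappa^2$ times the projection of the tail onto the nonnegative part of the unit ball. It is thus nonnegative, $\kappa^2$-Lipschitz, and of norm $H'(w(z))\leq\kappa^2$. For $z=(z^1,\ldots,z^K)\in\R^{KN}$, set
\begin{align*}
\Phi_k(z)&:=f(z^k)-\min\{H(w(z^k)),K\kappa^2\}+\tfrac12(K-k)\kappa^2,\\
F(z)&:=\max\{0,\Phi_1(z),\ldots,\Phi_K(z)\}+\kappa\|z_-\|.
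\end{align*}
The function $F$ is nonnegative, nonincreasing, $\bar\rho$-weakly convex and $(1+\kappa)^2$-Lipschitz. It satisfies
\begin{equation}\label{eqn:Fprop}
F(0)=a+\tfrac12K\kappa^2\qquad\text{and}\qquad F(z)=F(\min\{z,R\one\}),\quad\text{where }R:=K+1.
\end{equation}

\begin{lem}\label{lem:F}
For all large $N$, the following hold at every $z\in\R^{KN}$ with $w(z^K)\leq\kappa^3$.
\begin{enumerate}
\item[(i)] There is $u\geq0$ with $\|u\|^2=O(a)$ and $F(z+u)+\frac{\bar\rho}2\|u\|^2\leq F(z)-(1-4\kappa)a$.
\item[(ii)] Every $v\in\partial F(z)$ satisfies $\|v\|^2\geq\frac32(1-2\kappa^2)a$.
\end{enumerate}
\end{lem}
\begin{proof}
Assume first that $z\geq0$, and let $k$ be the smallest index with $w(z^k)\leq\kappa^3$. Some tail entry of $z^k$ is at most $\kappa^3/\sqrt{\kappa N}\leq\kappa a$, so Lemmas~\ref{lem:blockgap} and~\ref{lem:blockslope} apply to $z^k$. The tail of $a\one$ has norm $\kappa^{3/2}$, so \eqref{eqn:range} gives $f(z^k)\geq\frac12(\kappa^{3/2}-\kappa^3)^2$. Hence
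$$F(z)\geq\Phi_k(z)\geq\tfrac12(K-k)\kappa^2+\tfrac14\kappa^3.$$
Using \eqref{eqn:range} again, we obtain for large $N$ and every $z'\geq0$ that
\begin{equation}\label{eqn:later}
\max\{0,\Phi_{k+1}(z'),\ldots,\Phi_K(z')\}\leq\tfrac12(K-k)\kappa^2+a\leq F(z)-\tfrac18\kappa^3.
\end{equation}
For the earlier branches $l<k$ we have $w(z^l)>\kappa^3$. We use two facts about them. First, $H'\geq\kappa^5$ on $[\kappa^3,\infty)$. Second, if $H\circ w$ has reached the cap $K\kappa^2$ in branch $l$ at a point $z'\geq0$, then $\Phi_l(z')\leq a-\frac12K\kappa^2<0$.

To prove (i), take $u^k$ from Lemma~\ref{lem:blockgap} and set $u^l=0$ for $l>k$. For $l<k$, let $u^l$ be the positive multiple of the tail of $z^l$ that has norm $r:=a^{3/4}$. Put
$$\ell:=F(z)-(1-2\kappa)a-\tfrac12\|u^k\|^2=F(z)-O(a).$$
Lemma~\ref{lem:blockgap} and monotonicity of $H\circ w$ give $\Phi_k(z+u)\leq\ell$. By \eqref{eqn:later}, the later branches and the constant $0$ are also at most $\ell$ when $N$ is large. Each earlier branch either is negative at $z+u$ or has decreased by at least $\kappa^5r$, and so it too is at most $\ell$. Therefore
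$$F(z+u)+\tfrac{\bar\rho}2\|u\|^2\leq F(z)-(1-2\kappa)a+\tfrac{\kappa^2}2\|u^k\|^2+\tfrac{\bar\rho}{2}Kr^2\leq F(z)-\left(1-\tfrac72\kappa-o(1)\right)a.$$

To prove (ii), note that by \eqref{eqn:later} only branches $l\leq k$ can be active, and that an active branch is strictly below its cap. Adding one nonpositive vector to another cannot decrease its norm. Hence subgradients of an active branch $l<k$ have norm at least $\kappa^5$. Those of $\Phi_k$ have squared norm at least $\sigma$, the bound in Lemma~\ref{lem:blockslope}. For the same reason, the penalty $\kappa\|z_-\|$ can be ignored. Different branches depend on disjoint sets of coordinates, so for some convex weights $\theta_l$,
$$\|v\|^2\geq\theta_k^2\sigma+\kappa^{10}\sum_{l<k}\theta_l^2\geq\left(\sigma^{-1}+K\kappa^{-10}\right)^{-1}=(1-o(1))\sigma.$$
The second inequality is Cauchy--Schwarz.

Finally, suppose $z_-\neq0$. The penalty then has a gradient of norm $\kappa$, so $\|v\|\geq\kappa$ and (ii) holds. If $\|z_-\|\geq2a/\kappa$, let $u$ be the positive multiple of $z_-$ with norm $2a/\kappa$. This lowers $F$ by at least $2a$ while $\|u\|^2=O(a^2)$, so (i) holds. If $\|z_-\|<2a/\kappa$, let $u=z_-+u'$, where $u'$ is the vector constructed above for $z_+$. Then $z+u=z_++u'$, $F(z_+)\leq F(z)$ and $\|u\|^2\leq\|u'\|^2+O(a^{3/2})$, which again gives (i).
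\end{proof}

Next we place $F$ in a larger space. Let $d=KNm$, and divide the coordinates of $\R^d$ into $KN$ groups of size $m$, one group for each coordinate of $\R^{KN}$. A {\em selection} $I$ picks one index from each group, and $x_I\in\R^{KN}$ denotes the selected part of $x$. With $b:=a^{-3}$, define
$$g_I(x):=\max\{F(x_I),\ \Lambda(\|x\|-b)\}.$$
This function is nonnegative, $\bar\rho$-weakly convex and $\Lambda$-Lipschitz. Since $\Lambda>(1+\kappa)^2$, there is a radius $b_1$, independent of $m$ and $I$, such that
\begin{equation}\label{eqn:b1}
\Lambda(\|x\|-b)>F(0)+1+(1+\kappa)^2\|x\|\qquad\text{whenever }\|x\|\geq b_1.
\end{equation}
In the next lemma, the gap is computed with the modulus $\bar\rho$.

\begin{lem}\label{lem:g}
Let $N$ be large, and suppose that $\|x\|>b_1+1$ or $w(x_I^K)\leq\kappa^3/2$. Then $g=g_I$ satisfies
$$\gap(x)\geq(1-5\kappa)a\qquad\text{and}\qquad\|\nabla g_\lambda(x)\|^2\geq\tfrac32(1-\kappa)a\quad\text{for all }\lambda\in(0,1/\bar\rho).$$
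\end{lem}
\begin{proof}
If $\|x\|>b_1+1$, then $g$ equals the radial term on the unit ball around $x$. Moving a distance $\frac12$ toward the origin shows that $\gap(x)\geq\frac14$, and \eqref{eqn:grad} shows that $\|\nabla g_\lambda(x)\|\geq1$. So assume $w(x_I^K)\leq\kappa^3/2$.

Monotonicity of $F$ and \eqref{eqn:Fprop} have two consequences. For $s\in[0,1]$ we have $(1-s)z\geq\min\{z,R\one\}-sR\one$. Also, a subgradient $v\in\partial F(z)$ is nonpositive and vanishes in each coordinate where $z$ exceeds $R$. Since $R\sqrt{KN}=O(1/a)$, it follows that
\begin{equation}\label{eqn:star}
F((1-s)z)\leq F(z)+s\cdot O(1/a)\qquad\text{and}\qquad\langle v,z\rangle\geq-O(1/a).
\end{equation}

We begin with the gap. Take $u$ from Lemma~\ref{lem:F}(i) for $z=x_I$. By \eqref{eqn:Fprop}, we may set $u$ to zero wherever $z$ exceeds $R$. Let $y$ be obtained by adding $u$ to the selected coordinates of $x$. Then
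$$F(y_I)\leq\ell:=g(x)-(1-4\kappa)a-\tfrac{\bar\rho}2\|u\|^2=g(x)-O(a).$$
If $\|x\|\leq b/2$, then $g(y)=F(y_I)$ and we are done. Otherwise, $\|y\|^2\leq\|x\|^2+O(1/a)$ gives $\|y\|\leq\|x\|+O(a^2)$. Set $y'=y-ry/\|y\|$ with $r=a^{3/4}$. The radial term at $y'$ is at most $g(x)-r+O(a^2)\leq\ell$, and $F(y'_I)\leq\ell+O(a^2)$ by \eqref{eqn:star}. Since $\|y'-x\|^2\leq\|u\|^2+O(a^{5/4})$, the point $y'$ shows that $\gap(x)\geq(1-4\kappa-o(1))a$.

For the gradient, we may assume $\|\nabla g_\lambda(x)\|^2\leq2a$. Then $y=\prox_{\lambda g}(x)$ lies within $\sqrt{2a}$ of $x$, so $w(y_I^K)\leq\kappa^3$. By \eqref{eqn:grad},
$$\nabla g_\lambda(x)=\theta v+(1-\theta)\Lambda\,y/\|y\|$$
for some $\theta\in[0,1]$ and some $v\in\partial F(y_I)$, placed on the selected coordinates. The second term is present only if the radial term is active, in which case $\|y\|\geq b$. With $\sigma=\frac32(1-2\kappa^2)a$, Lemma~\ref{lem:F}(ii) and \eqref{eqn:star} give
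$$\|\nabla g_\lambda(x)\|^2\geq\theta^2\sigma+(1-\theta)^2-O(a^2)\geq\frac{\sigma}{1+\sigma}-O(a^2).$$
This exceeds $\frac32(1-\kappa)a$ for large $N$.
\end{proof}

\subsection{Hiding the coordinates}\label{sec:hide}
It remains to prevent an algorithm from finding the tail of the last copy. An arbitrarily small perturbation of $F$ will force the coordinates to be discovered one at a time.

For $\delta>0$, modify $F$ by replacing each $q_t$ with $q_t+8\delta(N-t)$ and the penalty with $\kappa\|(z+2\delta\one)_-\|$. Let $F^\delta(z)$ be the value of the modified function at $z-\delta\one$, and define $g_I^\delta$ from $F^\delta$ as before. The function $g_I^\delta$ is again nonnegative, $\bar\rho$-weakly convex and $\Lambda$-Lipschitz. For a constant $C$ depending only on $K$ and $N$,
\begin{equation}\label{eqn:close}
\sup|g_I^\delta-g_I|\leq\sup|F^\delta-F|\leq C\delta.
\end{equation}

Order the coordinates $(k,j)$ of $\R^{KN}$ lexicographically. Those with $j\leq(1-\kappa)N$, which are the ones outside the tails, will be called {\em stages}. There are $(1-\kappa)KN$ of them. Let $S_n$ be the set of all coordinates that precede stage number $n+1$, so that $S_0=\emptyset$. Call a coordinate of $z$ {\em quiet} if its absolute value is less than $\delta$.

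\begin{lem}\label{lem:chain}
Suppose $a+12\delta N<\kappa^3/2$ and $1\leq n<(1-\kappa)KN$. On the open set where all coordinates outside $S_{n-1}$ are quiet, $F^\delta$ does not depend on the coordinates outside $S_n$.
\end{lem}
\begin{proof}
Let $(k,j)$ be stage number $n$, and let $z$ denote the shifted point. All its coordinates from $(k,j)$ onward lie in $(-2\delta,0)$. They do not affect the penalty, and $w(z^l)=0$ for $l\geq k$.

The tail of $z^k$ contributes $\kappa^3/2$ to $q_1(z^k)$, so branch $k$ is at least $\frac12(K-k)\kappa^2+\frac12\kappa^3$. Every later branch is at most $\frac12(K-k)\kappa^2+a+12\delta N$, and is therefore inactive. Within branch $k$, for $t>j$,
$$q_t(z^k)-q_j(z^k)=z^k_j-z^k_t-\sum_{j\leq s<t}D(z_s^k)\leq2\delta+2a\delta(t-j)<8\delta(t-j).$$
So only the pieces $t\leq j$ can be active. These involve the coordinates after $j$ only through $B$, which is constant on $(-2\delta,0)$.
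\end{proof}

We can now prove the main theorem.

\begin{thm}[Lower bound]\label{thm:lower}
Fix $\rho,L,\Delta>0$, $\lambda\in(0,1/\rho)$ and $\gamma\in(0,1)$. For all sufficiently large $T$, there is a dimension $d$ with the following property. For every randomized algorithm making at most $T$ calls to the exact oracle, there is a $\rho$-weakly convex, $L$-Lipschitz function $g\colon\R^d\to\R$ with $g(0)-\inf g\leq\Delta$ such that, with probability at least $1-\gamma$, the output $x$ satisfies both
$$\gap(x)\geq(1-\gamma)\,L\sqrt{\frac{2\Delta}{\rho T}}\qquad\text{and}\qquad\|\nabla g_\lambda(x)\|^2\geq(1-\gamma)\sqrt{\frac92\cdot\frac{\rho L^2\Delta}{T}}.$$
\end{thm}
\begin{proof}
We first fix the scaling. For a small $\kappa$ to be chosen at the end, set
$$s:=\frac{\bar\rho L}{\Lambda\rho},\qquad c:=\frac{Ls}{\Lambda},\qquad K:=\left\lfloor\frac{2\Delta}{c\kappa^2}\right\rfloor-1,\qquad g(x):=c\,g_I^\delta(x/s).$$
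Let $N$ be the least multiple of $1/\kappa$ with $(1-\kappa)KN>T$. The function $g$ is nonnegative, $\rho$-weakly convex and $L$-Lipschitz. By \eqref{eqn:Fprop} and \eqref{eqn:close}, we have $g(0)\leq\Delta$ when $T$ is large and $\delta$ is small. The gap of $g$ at $sx$ is $c$ times the gap of $g_I^\delta$ at $x$, and
$$\nabla g_\lambda(sx)=\tfrac L\Lambda\,\nabla(g_I^\delta)_{\lambda'}(x),\qquad\text{where }\lambda':=\lambda\rho/\bar\rho<1/\bar\rho.$$
We may therefore regard the algorithm as running on $g_I^\delta$, and assume that it makes exactly $T$ calls.

Next we choose $\delta$. By \eqref{eqn:close}, the gaps of $g_I^\delta$ and $g_I$ differ by at most $2C\delta$. By strong convexity of the proximal subproblems, their proximal points with parameter $\lambda'$ differ by at most $(2C\delta/(1/\lambda'-\bar\rho))^{1/2}$. Hence, for small $\delta$, every point covered by Lemma~\ref{lem:g} satisfies
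\begin{equation}\label{eqn:final}
\gap(x)\geq(1-6\kappa)a\qquad\text{and}\qquad\|\nabla(g_I^\delta)_{\lambda'}(x)\|^2\geq\tfrac32(1-2\kappa)a,
\end{equation}
where the gap is now that of $g_I^\delta$. We also take $\delta$ so small that Lemma~\ref{lem:chain} applies, $C\delta\leq1$, and $\delta\sqrt N\leq\kappa^3/2$. None of these requirements involves $m$.

Draw the selection $I$ uniformly at random, independently of the seed. Let $g^{(n)}$ be defined like $g_I^\delta$, but with the entries of $x_I$ outside $S_n$ replaced by zero. Consider the auxiliary run in which the $n$th query $x_n$ is answered using $g^{(n)}$, and let $x_{T+1}$ be its output. The point $x_n$ depends only on the seed and on the selected indices in $S_{n-1}$, so it is independent of the other selected indices. A point of norm at most $b_1+1$ has at most $(b_1+1)^2/\delta^2$ entries of absolute value $\delta$ or more. Thus, with probability at least
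$$1-\frac{(T+1)KN(b_1+1)^2}{\delta^2m},$$
the following holds for every $n\leq T+1$: either $\|x_n\|>b_1+1$, or all entries of $(x_n)_I$ outside $S_{n-1}$ are quiet. Choose $m$ so that this probability is at least $1-\gamma$.

On this event, \eqref{eqn:b1} and Lemma~\ref{lem:chain} show that $g^{(n)}=g_I^\delta$ near $x_n$ for each $n\leq T$. By induction, the true run coincides with the auxiliary run. The tail of the last copy lies outside $S_T$, so the output is covered by Lemma~\ref{lem:g} and satisfies \eqref{eqn:final}. By averaging, there is a fixed selection $I$ for which \eqref{eqn:final} holds with probability at least $1-\gamma$ over the seed.

It remains to evaluate the constants. As $T\to\infty$, we have $a\sqrt T\to\sqrt{(1-\kappa)K\kappa^2}$. As $\kappa\to0$, we have $\Lambda\to1$, $c\to L^2/\rho$ and $K\kappa^2\to2\rho\Delta/L^2$. Taking the limits in this order,
$$c\,a\sqrt T\to L\sqrt{\frac{2\Delta}{\rho}}\qquad\text{and}\qquad\frac{L^2}{\Lambda^2}\cdot\frac32\,a\sqrt T\to\sqrt{\frac92\,\rho L^2\Delta}.$$
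The theorem follows from \eqref{eqn:final} once $\kappa$ is small enough.
\end{proof}

To state the resulting complexities, let $T_{\rm gap}(\eta)$ be the least number of oracle calls with which some randomized algorithm guarantees $\EE\,\gap(x)\leq\eta$ on every instance of \eqref{eqn:problem} with parameters $\rho,L,\Delta$, in every dimension. Define $T_{\rm grad}(\varepsilon)$ in the same way for the guarantee $\EE\|\nabla\varphi_\lambda(x)\|^2\leq\varepsilon^2$.

\begin{cor}[Optimal complexity]\label{cor:complexity}
Fix $\rho,L,\Delta>0$ and $\lambda\in(0,1/\rho)$. Both for stochastic oracles satisfying (A1)--(A3) and for the exact oracle on $L$-Lipschitz functions,
$$\lim_{\eta\to0}\frac{\rho\,\eta^2\,T_{\rm gap}(\eta)}{L^2\Delta}=2$$
and
$$\frac92\leq\liminf_{\varepsilon\to0}\frac{\varepsilon^4\,T_{\rm grad}(\varepsilon)}{\rho L^2\Delta}\leq\limsup_{\varepsilon\to0}\frac{\varepsilon^4\,T_{\rm grad}(\varepsilon)}{\rho L^2\Delta}\leq\frac{27}4.$$
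\end{cor}
\begin{proof}
The exact oracle can simulate the least-norm subgradient oracle, which satisfies (A1)--(A3). It therefore suffices to prove the upper bounds for stochastic oracles and the lower bounds for the exact one. The upper bounds follow from Theorem~\ref{thm:gap}, and from Theorem~\ref{thm:post} with $T_2=\lceil T_1^{3/4}\rceil$. The lower bounds follow from Theorem~\ref{thm:lower} by letting $\gamma\to0$.
\end{proof}

The hard functions are unconstrained, so the lower bounds also apply to the composite problem $g+r$ of \cite{DD} with a general convex $r$. We have proved the upper bounds only when $r$ is an indicator function. The exact constant for the gradient of the envelope, which lies in $[9/2,27/4]$ if the limit exists, remains open.

\end{document}
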